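# The Exact Price of Random-Walk Drift in Linear Bandits, and the Self-Tuning of Detection Augmented Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose parameter performs a random walk with step radius $\delta$, the model used to test whether Detection Augmented Learning (DAL) can treat slow drift as noise. For every compact action set, we find the limit as $\delta\to0$ of the optimal per-round regret divided by $\delta^{2/3}$. The limit is the value of a design problem over covering sets. Among action sets of a given mean width, it is largest for the centered ball. We then show that DAL's detector and exploration schedule, combined with greedy play, attain the rate $\delta^{2/3}$ up to logarithms without knowing $\delta$. This holds below the threshold $\delta=T^{-1/4}$ and can fail completely above it. A small change to the schedule removes the threshold.

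## 1. Introduction

Linear bandits model repeated decisions whose rewards depend on an unknown parameter, and in applications this parameter rarely stays fixed. In round $t$, an agent selects $A_t$ from a compact set $\mathcal A$ spanning $\mathbb R^d$, $d\ge2$, and observes
$$X_t=\langle\theta_t,A_t\rangle+\varepsilon_t,$$
with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. Let $h(\theta)=\max_{a\in\mathcal A}\langle\theta,a\rangle$, let $a^*(\theta)$ be a Borel choice of maximizer, and let $L=\max_{a\in\mathcal A}|a|$. The gap and the dynamic regret are
$$\Delta(\theta,a)=h(\theta)-\langle\theta,a\rangle,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(\theta_t,A_t).$$

We adopt the drift model of Gerogiannis et al. (2026a, Section 4.3). The parameter lies in $\Theta=\{|\theta|\le S\}$. Each step is uniform on the ball of radius $\delta\le S/4$, and is redrawn if it would leave $\Theta$. We start the walk from its stationary law, and the expectation in $R_T$ includes the walk.

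That paper introduces DAL, a prior-free method for piecewise stationary (PS) bandits. DAL periodically plays a finite *covering set* and restarts when a detector sees its rewards change. It also performs well in experiments with small $\delta$, and its authors suggest that small steps can be absorbed into the noise. Their extended version repeats the experiment with a projected walk (Gerogiannis et al., 2026b). We ask how much of the drift *cannot* be absorbed by any policy, and whether a covering set is enough to pay only that amount.

Existing analyses of drift are either *worst-case* or *Bayesian*. Worst-case analyses use the path length, which here is of order $\delta T$. This gives per-round regret $\tilde{\mathcal O}(\delta^{1/4})$ for WeightUCB (Wang et al., 2023), and $\tilde{\mathcal O}(\delta^{1/3})$ for methods with the optimal path-length rate (Cheung et al., 2022; Hong et al., 2023).

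Bayesian analyses cover finitely many Brownian arms (Slivkins & Upfal, 2008), linear Gaussian systems (Gornet & Sinopoli, 2024), and general processes through entropy rates (Min & Russo, 2023). For autoregressive Gaussian-process rewards with innovations of size $\delta$, the bounds of Bogunovic et al. (2016) and Mandl & Kekkonen (2026) are of order $\delta^{1/2}$ at best.

The closest rate is that of Keskin & Zeevi (2017). They obtain regret of order $B^{1/3}T^{2/3}$ for single-product pricing under a quadratic-variation budget $B$, which has our exponent when $B\approx\delta^2T$. Their reward is strongly concave in a scalar action, and their bounds match in order only. We know of no exact constant under drift for general action sets.

**Contributions.** We determine the exact constant at scale $\delta^{2/3}$ for every compact action set, with no smoothness assumption (Theorem 3.1). It is attained by policies that learn only from forced exploration. We characterize when the constant is positive and prove an isoperimetric inequality for it (Corollary 3.2). Finally, we show that DAL's schedule, although designed for abrupt changes, tunes itself to the optimal rate, and we locate the drift speed at which this stops (Theorem 3.3).

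## 2. The Forced-Exploration Framework

We use two policies. The first knows $\delta$ and attains the exact constant. The second is a form of DAL and does not know $\delta$. Both discard the rewards of their greedy rounds. Fix a basis $\mathcal A_{\mathrm e}=\{a^{(1)},\dots,a^{(d)}\}\subseteq\mathcal A$, and set
$$q=\frac{\delta^2}{d+2},\qquad r=(\sigma^2q)^{1/6},\qquad N=\frac{r^2}{q}=\frac{\sigma^2}{r^4},\qquad b=\lceil r^{-3}\rceil .$$
An unconstrained step has covariance $qI$. The estimation error will be of order $r$, and the estimator's memory of order $N$.

**Covering Designs** A *design* is a finitely supported positive measure $\mu$ on $\mathcal A$ for which $M(\mu)=\sum_a\mu(a)aa^\top$ is invertible. Its support is a covering set, and action $a$ is forced with frequency about $r^2\mu(a)$.

**Tracking** Algorithm 1 selects a design according to the rough location of the parameter. It then runs a linear filter with the classical small-gain form of the Kalman gain (Benveniste et al., 1990).

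> **Algorithm 1: Tracking with covering designs**
>
> **Input:** a partition $U_1,\dots,U_J$ of $\Theta$, designs $\mu_1,\dots,\mu_J$, and $K\ge1$. Repeat the following *phase*.
>
> 1. Play each action of $\mathcal A_{\mathrm e}$ for $\lceil r^{-2}\rceil$ rounds. Let $\hat\theta$ be the least-squares estimate from these rounds.
> 2. If $|\hat\theta|\le S-r^{9/10}$, fix the $j$ with $\hat\theta\in U_j$, and run $\lceil KN/b\rceil$ cycles of $b$ rounds. In each cycle:
>    - Play each $a$ for $\lceil r^2b\,\mu_j(a)\rceil$ rounds, with least-squares estimate $\tilde\theta$.
>    - Play $a^*(\hat\theta)$ in the remaining rounds.
>    - Set $\hat\theta\leftarrow\hat\theta+(b/N)M(\mu_j)^{1/2}(\tilde\theta-\hat\theta)$.
> 3. Otherwise, divide the same number of rounds into blocks of length $\lceil\delta^{-6/5}\rceil$. In each block, play each action of $\mathcal A_{\mathrm e}$ for $\lceil\delta^{-4/5}\rceil$ rounds, then play greedily for the resulting least-squares estimate.

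**Greedy DAL** Epoch $k$ begins after the restart time $\tau_{k-1}$, with $\tau_0=0$, and has a period $P_k$. Each period opens by playing $a^{(1)},\dots,a^{(d)}$ and appending the rewards to $d$ separate histories. When a history receives its $n$-th sample, the generalized likelihood ratio (GLR) test raises an alarm if
$$\frac{j(n-j)}{2\sigma^2n}\big(\bar X_{1:j}-\bar X_{j+1:n}\big)^2\ge\beta_n\quad\text{for some }j<n .\tag{1}$$
An alarm ends the epoch and clears all histories. We assume $5\log T\le\beta_n\le C\log T$. This includes the theoretical threshold of Gerogiannis et al. (2026a) at false-alarm level $T^{-2}$.

So far this is DAL. We change only the stationary learner. In non-forced rounds, Greedy DAL plays $a^*(\hat\theta_t)$, where $\langle\hat\theta_t,a^{(i)}\rangle$ is the mean of history $i$. We consider two schedules.

- The *horizon schedule* is DAL's own, and goes back to Besson et al. (2022). It sets $P_k=\lceil d/\alpha_k\rceil$ with $\alpha_k=\sqrt{kd}/(2\sqrt T\log^2T)$.
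- The *elapsed-time schedule* sets $P_k=\lceil2d\sqrt{(\tau_{k-1}+1)/k}\,\rceil$. If no alarm has occurred by round $2\tau_{k-1}+1$, the epoch ends there by time-out.

## 3. Theoretical Insights

Throughout, $(\mathcal A,S,\sigma)$ is fixed. All proofs are in the Appendix.

### 3.1 On the Exact Price of Drift

The convex function $h$ has a Hessian $H(\theta)$ at almost every $\theta$, by Alexandrov's theorem. Define
$$c(\theta)=\inf_{\mu}\Big\{\sum_a\mu(a)\Delta(\theta,a)+\tfrac12\operatorname{tr}\big(H(\theta)M(\mu)^{-1/2}\big)\Big\},\qquad \bar c(\mathcal A)=\frac1{\operatorname{vol}\Theta}\int_\Theta c(\theta)\,d\theta,\tag{2}$$
where the infimum is over designs. The first term is the cost of forced exploration, and the second is the cost of the remaining tracking error. This program plays the role that the allocation program of Lattimore & Szepesvári (2017) plays for stationary bandits with finitely many actions.

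Let $R_T^*$ be the infimum of $R_T$ over all policies, including those that know $\delta$.

**Theorem 3.1.** *If $\delta\to0$ and $T\delta^{4/3}\to\infty$, then*
$$R_T^*=\big(\bar c(\mathcal A)+o(1)\big)\Big(\frac{\sigma^2\delta^2}{d+2}\Big)^{1/3}T .$$
*For every $\eta>0$, Algorithm 1 with suitable inputs attains a constant of at most $\bar c(\mathcal A)+\eta$.*

Thus the greedy rounds, which are almost all the rounds, carry no useful information at leading order. This is the delicate part of the lower bound. The greedy action moves by about $r$ over $N$ rounds, which looks like free exploration of exactly the relevant size. However, the resulting change in reward can be imitated by a drift of the parameter along the optimal action, at negligible cost in prior likelihood. The test path (9) below makes this precise.

### 3.2 On the Geometry of the Action Set

Let $w>0$ be the mean of $h$ over the unit sphere, that is, half the mean width of $\mathcal A$.

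**Corollary 3.2.** *The constant $\bar c(\mathcal A)$ is positive if and only if $H\ne0$ on a set of positive measure. Moreover,*
$$\bar c(\mathcal A)\le\frac{9d(d-1)}{2^{5/3}(3d-1)}\Big(\frac wS\Big)^{1/3},$$
*with equality if and only if the convex hull of $\mathcal A$ is a ball centered at the origin.*

In particular, the ball of radius $L$ is the hardest action set of norm at most $L$, and its constant is explicit. Flat faces contribute nothing at this order, as with affine surface area (Schütt & Werner, 1990). For polytopes, Theorem 3.1 says only that $R_T^*=o(\delta^{2/3}T)$.

### 3.3 On Prior-Free Order-Optimality

A heuristic explains why a PS schedule suits a random walk. With period $P$, the test (1) notices the drift after about $\sqrt P/\delta$ rounds. The schedule sets $P\approx\sqrt{T/k}$, which is eventually the square root of the mean epoch length. These relations balance at $P\approx\delta^{-2/3}$, with epochs of length $\delta^{-4/3}$. These are the exploration rate and the memory of Algorithm 1.

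**Theorem 3.3.** *Greedy DAL satisfies the following, where $\tilde{\mathcal O}$ hides powers of $\log T$.*

*(a) With the horizon schedule and $\delta\le T^{-\gamma}$ for a fixed $\gamma>1/4$,*
$$R_T=\tilde{\mathcal O}\big(\sqrt T+\delta^{2/3}T\big).$$

*(b) With the horizon schedule and $\delta\ge T^{-\gamma}$ for a fixed $\gamma<1/4$, suppose that $\beta_n\ge\beta\log T$ for a constant $\beta>1+L^2S^2/\sigma^2$. Then, with probability tending to one, no alarm is ever raised. Moreover, $R_T=(1+o(1))\,T\,\mathbb Eh(\theta_1)$, which is the regret of playing one fixed action.*

*(c) With the elapsed-time schedule, the bound in (a) holds for every $\delta\le S/4$.*

The threshold condition in (b) is automatic when $LS<2\sigma$. In that regime the drift is absorbed into the noise too well: the walk forgets its position between forced rounds, so the detector sees what looks like a stationary sequence. Part (b) does not cover the experiments of Gerogiannis et al. (2026a), which use LinUCB and also monitor non-forced rewards.

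**Table 1.** Per-round regret under random-walk drift when $T\delta^{4/3}\to\infty$.

| Method | Uses $\delta$ | Guarantee |
|---|---|---|
| WeightUCB (Wang et al., 2023) | yes | $\tilde{\mathcal O}(\delta^{1/4})$ |
| ADA-OPKB (Hong et al., 2023) | no | $\tilde{\mathcal O}(\delta^{1/3})$ |
| Greedy DAL, elapsed-time schedule | no | $\tilde{\mathcal O}(\delta^{2/3})$ |
| Optimal value (Theorem 3.1) | yes | $(\bar c(\mathcal A)+o(1))\,(\sigma^2\delta^2/(d+2))^{1/3}$ |

## 4. Summary and Outlook

On curved action sets, random-walk drift costs an explicit multiple of $\delta^{2/3}$ per round, and forced exploration on covering sets attains that multiple. DAL's detector and schedule recover the rate without knowledge of the drift.

Our results concern fixed dimension and Gaussian noise. We have not shown that the exact constant can be attained without knowing $\delta$, or that Theorem 3.3 holds with LinUCB in place of greedy play.

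## Appendix A. Theoretical Results

### A.1 Preliminaries

Constants $C$ may depend on any object that has been fixed, but never on $\delta$ or $T$. We write $U^\rho$ for the closed $\rho$-neighborhood of $U$. Besides textbook facts, we use two results.

**Alexandrov's theorem** (Villani, 2009, Theorem 14.25). Almost every $\theta$ is *regular*, meaning that as $x\to0$,
$$h(\theta+x)=h(\theta)+\langle a^*(\theta),x\rangle+\tfrac12x^\top H(\theta)x+o(|x|^2),\qquad a^*(\theta+x)=a^*(\theta)+H(\theta)x+o(|x|).$$
The distributional Hessian of $h$ is a locally finite, positive semidefinite measure $\mathsf H=H(\theta)\,d\theta+\mathsf H^s$, where $\mathsf H^s$ is singular.

**Strong approximation** (Zaitsev, 1998). Partial sums of bounded, centered, i.i.d. vectors can be coupled with Gaussian partial sums of the same covariance so that their maximal distance up to time $n$ is almost surely $\mathcal O(\log n)$.

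The set of minimizers of $h$ is convex, so its boundary is null, and $H=0$ in its interior. Hence $a^*(\theta)\ne0$ at almost every $\theta$ with $H(\theta)\ne0$. Where $H(\theta)=0$, scaling $\mu$ down in (2) gives $c(\theta)=0$.

The walk is reversible, with stationary density $p_\delta(\theta)\propto\operatorname{vol}(B(\theta,\delta)\cap\Theta)$. Thus $p_\delta\le1/\operatorname{vol}B(0,S-\delta)$, and $p_\delta\to1/\operatorname{vol}\Theta$ in the interior of $\Theta$.

**Lemma A.1.** *Conditionally on any value $\theta_s=z$:*

1. $\mathbb P(|\theta_{s+n}-z|\ge x)\le2e^{-x^2/(12n\delta^2)}$.
2. $\mathbb P(\max_{j\le n}|\theta_{s+j}-z|\le\rho)\le2e^{-n\delta^2/(C\rho^2)}$ *for $\delta\le\rho\le S/4$.*
3. $|\mathbb E\theta_{s+n}|\le2Se^{-n\delta^2/C}$.

*Proof.* The step $\zeta$ from $\theta$ is uniform on a subset of $B(0,\delta)$ that contains a ball of radius $\delta/2$. So $\mathbb E\langle v,\zeta\rangle^2\ge\delta^2/C$ for unit vectors $v$. By symmetry about the axis through $\theta$, and by reflecting outward steps inward, $\mathbb E\zeta=-\kappa\theta/|\theta|$ with $0\le\kappa\le\delta$. Also $\kappa=0$ when $|\theta|\le S-\delta$.

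(1) These facts give $\mathbb E\langle\zeta,\theta-z\rangle\le\kappa(S-|\theta|)\le\delta^2$. Let $f(\theta)=\cosh(\lambda|\theta-z|)$ with $\lambda\delta\le1$. Its gradient is $\theta-z$ times a factor in $[0,\lambda^2f]$, and $\nabla^2f\preceq\lambda^2fI$. Along a step, $f$ changes by a factor of at most $e$. Hence $\mathbb Ef(\theta+\zeta)\le e^{3\lambda^2\delta^2}f(\theta)$. For $x\le n\delta$, apply Markov's inequality with $\lambda=x/(6n\delta^2)$. Larger displacements are impossible.

(2) Write $z=|z|v$ with $|v|=1$, and let $f(\theta)=(|z|+\rho-\langle v,\theta\rangle)^2$. On $B(z,\rho)$ we have $\langle v,\theta\rangle\ge0$ if $|z|\ge\rho$, and $\kappa=0$ otherwise. In both cases $\mathbb E\langle v,\zeta\rangle\le0$, so $f$ gains at least $\delta^2/C$ per step in expectation. Since $f\le9\rho^2$ up to the exit time, the mean exit time is at most $C\rho^2/\delta^2$ from every point of the ball. The Markov property gives the tail bound.

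(3) The same argument with $f=(S-\langle v,\theta\rangle)^2$ shows that the hitting time $\tau$ of $\{\langle v,\theta\rangle\le0\}$ satisfies $\mathbb P(\tau>n)\le2e^{-n\delta^2/C}$. Let $\bar y$ be the reflection of $y$ in $v^\perp$, and let $p(x,y)$ be the transition density. The function $g_n(x)=\mathbb E[\langle v,\theta_{s+n}\rangle\mid\theta_s=x]$ is odd under reflection. So, for $\langle v,x\rangle>0$,
$$g_{n+1}(x)=\int_{\langle v,y\rangle>0}\big(p(x,y)-p(x,\bar y)\big)g_n(y)\,dy,\qquad\text{where }0\le p(x,\bar y)\le p(x,y).$$
By induction, $0\le g_n(x)\le S\,\mathbb P_x(\tau>n)$. This holds for every unit $v$. ∎

Define $\omega(\theta,x)=\sup\{\Delta(\theta',a^*(\theta'')):\theta',\theta''\in B(\theta,x)\}$.

**Lemma A.2.** *For compact $U$ and $|e|<\rho$,*
$$\int_U\Delta(\theta,a^*(\theta+e))\,d\theta\le\tfrac12e^\top\mathsf H(U^\rho)e.\tag{3}$$
*Moreover, $\mathbb E\,\omega(\theta_t,x)\le Cx^2$ for all deterministic $t$ and $x>0$.*

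*Proof.* The integrand equals $h(\theta)-h(\theta+e)+\langle\nabla h(\theta+e),e\rangle$ almost everywhere. For a smooth convex function, this expression is $\int_0^1s\,e^\top\nabla^2h(\theta+se)e\,ds$. Apply this to mollifications of $h$, integrate over $U$, and use bounded convergence to obtain (3).

For the second claim, let $g(y)=\Delta(\theta+y,a^*(\theta))$, a nonnegative convex function. For $\theta',\theta''\in B(\theta,x)$,
$$\Delta(\theta',a^*(\theta''))\overset{(a)}{\le}h(\theta')+h(2\theta''-\theta')-2h(\theta'')\overset{(b)}{\le}2\max_{|y|\le3x}g(y)\le2\sum_{y\in\{\pm3x\}^d}g(y).$$
Step (a) adds the nonnegative gap of $a^*(\theta'')$ at $2\theta''-\theta'$. Step (b) holds because $g$ and $h(\theta+\cdot)$ differ by an affine function. For $x\le1$, integrate over $\theta$, using (3) with $e=-y$ and $p_\delta\le C$. For $x>1$, use $\omega\le4Lx$. ∎

Now fix a regular $\theta$ with $a_0=a^*(\theta)\ne0$. Write $H=H(\theta)$, $D(a)=\Delta(\theta,a)$ and $g(x)=\Delta(\theta+x,a_0)$. Let $\Pi$ be the orthogonal projection onto $a_0^\perp$. Since $h$ is Lipschitz, for all $x\in\mathbb R^d$ and $\eta>0$,
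$$\Delta(\theta+x,a)=D(a)-\langle a-a_0,x\rangle+g(x),\quad 0\le g(x)\le C|x|^2,\quad |g(x)-\tfrac12x^\top Hx|\le\eta|x|^2+C_\eta|x|^4.\tag{4}$$
Call a matrix $\Lambda\succeq0$ a *certificate* if $a^\top\Lambda a\le D(a)$ for all $a\in\mathcal A$.

**Lemma A.3.**

1. *We have $D(a)\ge|a-a_0|^2/C$, so $\Pi/C$ is a certificate. Also $|\Delta(\theta+x,a)-D(a)|\le\frac12D(a)+C|x|^2$.*
2. *Every certificate satisfies $\Lambda a_0=0$ and $\Lambda^{1/2}H\Lambda^{1/2}\preceq I/2$.*
3. *For every certificate and every $\eta>0$, the vector $u=a-a_0-Hx$ satisfies*
$$u^\top\Lambda u\le\Delta(\theta+x,a)+\eta\big(D(a)+|x|^2\big)+C_\eta|x|^4 .$$
4. *For every $M=\Pi M\Pi\succeq0$, some certificate satisfies*
$$c(\theta)\le\operatorname{tr}(\Lambda M)+\sup_{\eta>0}\tfrac12\operatorname{tr}\big(\Pi H\Pi(M+\eta I)^{-1/2}\big).$$

*Proof.* (1) In (4), take $x$ to be a small multiple of $a-a_0$ and use $\Delta\ge0$. This gives the first bound. The second follows from Young's inequality.

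(2) Since $D(a_0)=0$, we have $\Lambda a_0=0$. The action $a=a^*(\theta+ty)=a_0+tHy+o(t)$ has $D(a)=\frac12t^2y^\top Hy+o(t^2)$ by (4). Therefore $H\Lambda H\preceq H/2$. This says $\|\Lambda^{1/2}H^{1/2}\|^2\le1/2$, which is the claim.

(3) Let $z=a-a_0$ and $\Gamma\ge1$. If $|z|\ge\Gamma|x|$, then
$$u^\top\Lambda u\le D(a)+C|z|^2/\Gamma\le\Delta(\theta+x,a)+CD(a)/\Gamma .$$
Fix $\Gamma$ so that $C/\Gamma\le\eta$. If $|z|<\Gamma|x|$, put $y=2\Lambda u$, so that $|y|\le C\Gamma|x|$. By (4),
$$0\le\Delta(\theta+x+y,a)\le\Delta(\theta+x,a)-\langle u,y\rangle+\tfrac12y^\top Hy+\eta|x|^2+C_\eta|x|^4 .$$
By part 2, $\langle u,y\rangle-\frac12y^\top Hy\ge u^\top\Lambda u$.

(4) For symmetric $W$, let $\psi(W)=\inf\{\sum_a\mu(a)D(a):M(\mu)\succeq W\}$. This function is finite, nonnegative and sublinear. By the Hahn–Banach theorem, there is a symmetric $\Lambda$ with $\operatorname{tr}(\Lambda W)\le\psi(W)$ for all $W$, with equality at $M$. It is a certificate, because $\psi$ vanishes on negative semidefinite matrices and $\psi(aa^\top)\le D(a)$.

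Take $W=M+\eta I+j\,a_0a_0^\top$. Since $W\mapsto W^{-1/2}$ reverses the semidefinite order,
$$c(\theta)\le\psi(M)+\eta\psi(I)+\tfrac12\operatorname{tr}(HW^{-1/2}).$$
As $j\to\infty$, we have $W^{-1/2}\to\Pi(M+\eta I)^{-1/2}\Pi$. Now let $\eta\to0$. ∎

### A.2 Proof of Theorem 3.1: Lower Bound

Fix an integer $K$ and let $n=\lceil KN\rceil$. Let $V_{K,\delta}(\theta)$ be the least expected regret over $n$ rounds, divided by $nr^2$, when the walk starts from a known $\theta_0=\theta$. It is an infimum of continuous functions of $\theta$, hence measurable. Let $v_K=\liminf_{\delta\to0}V_{K,\delta}$, taken along the given sequence of values of $\delta$.

Revealing the parameter every $n$ rounds can only help the agent. Therefore
$$R_T^*\ge\lfloor(T-1)/n\rfloor\,nr^2\int V_{K,\delta}\,p_\delta .$$
We have $T/n\to\infty$. By Fatou's lemma, first in $\delta$ and then in $K$, it suffices to prove
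$$\liminf_{K\to\infty}v_K(\theta)\ge c(\theta)\tag{5}$$
at each regular interior $\theta$ with $a_0\ne0$.

Fix such a $\theta$, and put $x_t=\theta_t-\theta$. In Steps 1–3, $K$ is fixed. Lemma A.1(1) gives $\mathbb E|x_t|^4=\mathcal O(r^4)$ for $t\le n$, so always playing $a_0$ shows that $v_K<\infty$. Take a subsequence of values of $\delta$, and policies whose normalized regret tends to $v_K$ along it.

**Step 1: Passing to a Gaussian walk.** Modify each policy so that it switches permanently to $a_0$ just before $\sum_tD(A_t)$ would exceed $\Gamma nr^2$. By Lemma A.3(1) and Markov's inequality, the switch has probability $\mathcal O(1/\Gamma)$. By Cauchy–Schwarz, it adds $\mathcal O(\Gamma^{-1/2})$ to the normalized regret. The modified policy's realized normalized regret is at most
$$\tfrac32\Gamma+\frac{C}{nr^2}\sum_t|x_t|^2 .\tag{6}$$

With probability tending to one, no step is redrawn in these $n$ rounds. Strong approximation then gives a walk $x'_t$ with $\mathcal N(0,qI)$ increments such that $\max_t|x_t-x_t'|\le\delta\log^2n$ with probability tending to one.

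Given two such paths, the Kullback–Leibler divergence between the two laws of the interaction is at most
$$nL^2\delta^2\log^4n/(2\sigma^2)=\mathcal O(r^2\log^4n)\to0 .$$
So the two action sequences can be coupled to agree with probability tending to one. When they agree, the normalized regrets differ by at most $2L\delta r^{-2}\log^2n\to0$. The bound (6) is bounded in $L^2$ for both walks, so the expectations also differ by $o(1)$.

Letting $\Gamma\to\infty$ slowly, we may assume that $x_t$ is the Gaussian walk and that the normalized regret is at most $v_K+o(1)$.

**Step 2: Splitting the regret.** Let $\mathcal F_t$ be generated by the policy's random seed and the first $t$ rewards. Given $\mathcal F_{t-1}$, the path $(x_1,\dots,x_t)$ is Gaussian, with precision form
$$Q_t(\xi)=\frac1q\sum_{s\le t}|\xi_s-\xi_{s-1}|^2+\frac1{\sigma^2}\sum_{s<t}\langle A_s,\xi_s\rangle^2,\qquad\xi_0=0 .$$
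Let $m_t$ and $\Sigma_t$ be the conditional mean and covariance of $x_t$. Then $m_t$ is a martingale, and $\mathbb E|m_t|^4=\mathcal O(r^4)$. By (4), uniformly in $t\le n$,
$$\mathbb E\Delta(\theta+x_t,A_t)=\mathbb E\Delta(\theta+m_t,A_t)+\tfrac12\mathbb E\operatorname{tr}(H\Sigma_t)+o(r^2).$$

Write $\operatorname{avg}$ for $n^{-1}\sum_{t\le n}\mathbb E$. By Lemma A.3(1), both $\operatorname{avg}D(A_t)$ and $\operatorname{avg}|A_t-a_0|^2$ are $\mathcal O(r^2)$. Put $u_t=A_t-a_0-Hm_t$. Along a further subsequence, $r^{-2}\operatorname{avg}\Pi u_tu_t^\top\Pi$ converges to a matrix $M_K$. Lemma A.3(3) then gives, for every certificate,
$$v_K\ge\operatorname{tr}(\Lambda M_K)+\liminf_{\delta\to0}\frac{\operatorname{avg}\operatorname{tr}(H\Sigma_t)}{2r^2}.\tag{7}$$

**Step 3: Bounding the posterior covariance.** For every vector $y$ and every path $\xi$ with $\xi_0=0$, the variational formula for an inverse matrix gives
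$$y^\top\Sigma_ty\ge2\langle y,\xi_t\rangle-Q_t(\xi).\tag{8}$$

Set $m_s=0$ for $s\le0$, and let $\bar m_s=b^{-1}\sum_{j=0}^{b-1}m_{s-j}$. Orthogonality of martingale increments gives $\sum_{s\le n}\mathbb E|m_s-m_{s-j}|^2\le Cjr^2$. Since $b\asymp rN$,
$$\operatorname{avg}|m_s-\bar m_s|^2=\mathcal O(r^3),\qquad\sum_{s\le n}\mathbb E|\bar m_s-\bar m_{s-1}|^2=\mathcal O(r/N).$$

Let $\phi:[0,\infty)\to a_0^\perp$ be continuously differentiable and zero on $[K_0,\infty)$, where $K_0<K$. For $K_0N\le t\le n$, apply (8) to
$$\xi_s=r^2\Big(\phi_{t-s}-\frac{\langle H\bar m_s,\phi_{t-s}\rangle}{|a_0|^2}\,a_0\Big),\qquad\text{where }\phi_j=\phi(j/N).\tag{9}$$

- *The linear term.* Its expectation is $2r^2\langle y,\phi(0)\rangle+\mathcal O(r^3)$.

- *The increments.* Since $qN=r^2$, the component of $\xi$ in $a_0^\perp$ contributes $r^2(\int|\phi'|^2+o(1))$. The component along $a_0$ contributes $q^{-1}r^4\,\mathcal O(r/N+nr^2/N^2)=\mathcal O(r^3)$ in expectation.

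- *The observations.* We have $\langle A_s,\xi_s\rangle=r^2\langle\tilde u_s,\phi_{t-s}\rangle$, where
$$\tilde u_s=u_s+H(m_s-\bar m_s)-\frac{\langle A_s-a_0,a_0\rangle}{|a_0|^2}H\bar m_s .$$
Cauchy–Schwarz and boundedness of the actions give $\operatorname{avg}|\tilde u_s-u_s|^2=\mathcal O(r^3)$. Since $r^4/\sigma^2=1/N$, the contribution to the average over $t$ is at most
$$\frac1N\sum_{j\ge1}\phi_j^\top\big(\operatorname{avg}\tilde u_s\tilde u_s^\top\big)\phi_j=r^2\Big(\int\phi^\top M_K\phi+o(1)\Big).$$

Using $\Sigma_t\succeq0$ for $t<K_0N$, we conclude that
$$\liminf_{\delta\to0}\frac{\operatorname{avg}y^\top\Sigma_ty}{r^2}\ge\Big(1-\frac{K_0}K\Big)\Big(2\langle y,\phi(0)\rangle-\int|\phi'|^2\Big)-\int\phi^\top M_K\phi .\tag{10}$$

**Step 4: Letting $K\to\infty$.** We may assume that the left side of (5) is finite, and pass to a subsequence attaining it. Inequality (7) with the certificate $\Pi/C$, which does not depend on $K$, shows that $M_K$ is bounded. So we may also assume $M_K\to M=\Pi M\Pi$. The right side of (10) then tends to
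$$2\langle y,\phi(0)\rangle-\int\big(|\phi'|^2+\phi^\top M\phi\big).$$

Let $W=(M+\eta I)^{1/2}$, which commutes with $\Pi$. For $\phi(u)=W^{-1}e^{-uW}\Pi y$, the last display is at least $y^\top\Pi W^{-1}\Pi y$. Smooth cutoffs of this $\phi$ approach the same value. Write $H=\sum_iy_iy_i^\top$, sum over $i$, and use (7). For every certificate and every $\eta>0$, we get
$$\liminf_Kv_K\ge\operatorname{tr}(\Lambda M)+\tfrac12\operatorname{tr}\big(\Pi H\Pi(M+\eta I)^{-1/2}\big).$$
Lemma A.3(4) now gives (5). ∎

### A.3 Proof of Theorem 3.1: Upper Bound

**Step 1: Choosing the inputs.** To each design associate the measure
$$F_\mu(d\theta)=\sum_a\mu(a)\Delta(\theta,a)\,d\theta+\tfrac12\operatorname{tr}\big(M(\mu)^{-1/2}\mathsf H(d\theta)\big).$$
We claim that for every $\eta>0$ there are a finite Borel partition of $\Theta$ and designs with
$$\sum_jF_{\mu_j}(\overline{U_j})\le\int_\Theta c+\eta\operatorname{vol}\Theta.\tag{11}$$

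Let $\nu$ be the sum of Lebesgue measure and $\operatorname{tr}\mathsf H^s$ on $\Theta$. Enumerate the designs $\mu_1,\mu_2,\dots$ with rational weights on a countable dense subset of $\mathcal A$, and let $f_j=dF_{\mu_j}/d\nu$. Then $\inf_jf_j=c$ Lebesgue-almost everywhere. Almost everywhere for $\operatorname{tr}\mathsf H^s$ the infimum is zero, as one sees by scaling a design up. Hence $\int\min_{j\le J}f_j\,d\nu$ decreases to $\int_\Theta c$, which is in particular finite.

Take $J$ large, and partition $\Theta$ into Borel sets $E_j$ according to the minimizing index. Choose compact sets $E'_j\subseteq E_j$ whose union misses arbitrarily little of each of $F_{\mu_1},\dots,F_{\mu_J}$. Form the cells $U_j$ by assigning each point to a nearest nonempty $E_j'$. Then $\overline{U_j}$ misses $E'_i$ for $i\ne j$, and (11) follows.

Let $K\to\infty$ with $K\le\log(1/r)$ and $KN=o(T)$. A phase has $(1+o(1))KN$ rounds. Its initial exploration costs $\mathcal O(r^{-2})=o(KNr^2)$. It remains to bound the average regret over the rest of a phase.

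**Step 2: The tracking error.** Let $\vartheta\sim p_\delta$ be the parameter at the start of the phase. Let $Z_t$ be the sum of the first-drawn steps since then. The *free walk* $\vartheta+Z_t$ equals the true walk until it leaves $\Theta$.

For each $j$, consider running lines 1–2 with design $\mu_j$ on the free walk. Least squares is translation equivariant and the forced rounds are deterministic. So the error $e^j_t=\hat\theta-\vartheta-Z_t$ is a linear function of the steps and noises, and does not involve $\vartheta$.

Write $M=M(\mu_j)$ and $G=(b/N)M^{1/2}=\mathcal O(r)$. Over one cycle, the error evolves as
$$e\leftarrow(I-G)e+G\chi+G\chi'-z .$$
Here $z$ is the displacement during the cycle, with covariance $bqI$. The vector $\chi$ is the noise part of $\tilde\theta$, with covariance at most $\sigma^2(r^2bM)^{-1}$. Thus $G\chi$ has covariance at most $b\sigma^2(Nr)^{-2}I=bqI$. The vector $\chi'$ is the effect of within-cycle drift on $\tilde\theta$, and $\mathbb E|\chi'|^2=\mathcal O(bq)$.

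The innovation is therefore centered and independent of $e$, with covariance at most $(2+o(1))bqI$. The accumulated innovations have covariance at most
$$(2+o(1))\,bq\,(2G-G^2)^{-1}=(1+o(1))\,r^2M^{-1/2}.$$
The initial error has second moment $\mathcal O(r^2)$ and decays over $\mathcal O(N)$ rounds. Drift inside the current cycle adds $\mathcal O(bq)=\mathcal O(r^3)$. Hence $\mathbb E|e_t^j|^2=\mathcal O(r^2)$ throughout, and
$$\text{the phase average of }\ \mathbb E\,e^j_t(e_t^j)^\top\ \text{ is at most }(1+o(1))\,r^2M(\mu_j)^{-1/2}.\tag{12}$$

**Step 3: The regret.** Put $\rho=r^{9/10}$. Let $\mathcal G$ be the event that all $Z_t$, all $e_t^j$, and the noise part of the initial estimate have norm at most $\rho/8$. This event does not involve $\vartheta$.

A linear function of the steps and noises is sub-Gaussian, with variance proxy at most $d+2$ times its variance. So
$$\mathbb P(\mathcal G^c)\le CKNe^{-r^{-1/5}/(CK)}=o(r^2),$$
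and $\mathcal G^c$ contributes negligibly. The true walk moves by $\mathcal O(\delta r^{-2})=\mathcal O(r)$ during line 1. Thus, on $\mathcal G$, the initial estimate is within $\rho/4$ of $\vartheta$.

- *Phases using line 3.* These have probability at most $\mathbb P(|\vartheta|>S-2\rho)+\mathbb P(\mathcal G^c)=\mathcal O(\rho)$. Use Lemma A.1(1) and the bound $\Delta(\theta,a^*(\theta'))\le2L|\theta-\theta'|$. Conditionally on the past, such a phase costs $\mathcal O(\delta^{2/5})=\mathcal O(r^{6/5})$ per round. The contribution is $\mathcal O(r^{21/10})=o(r^2)$.

- *Phases using cell $j$.* On $\mathcal G$, the true and free walks agree and stay in $U_j^\rho$. Fix the steps and noises, and integrate over $\vartheta$, whose density is at most $(1+o(1))/\operatorname{vol}\Theta$. Up to this factor, a forced play of $a$ costs at most $\int_{U_j^\rho}\Delta(\theta,a)\,d\theta$. By (3), a greedy round costs at most $\frac12(e_t^j)^\top\mathsf H(U_j^{2\rho})e_t^j$.

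Action $a$ is forced in a fraction $(1+o(1))r^2\mu_j(a)$ of the rounds. With (12), the per-round regret is at most
$$\frac{(1+o(1))\,r^2}{\operatorname{vol}\Theta}\sum_jF_{\mu_j}(U_j^{2\rho})+o(r^2).$$
The sets $U_j^{2\rho}$ decrease to $\overline{U_j}$, so (11) completes the proof. ∎

### A.4 Proof of Corollary 3.2

Work at a regular point with $a_0\ne0$, and let $\tilde H=\Pi H\Pi$.

**Positivity.** We have seen that $c=0$ where $H=0$. If $\tilde H\ne0$, choose $y$ with $yy^\top\preceq H$ and $\Pi y\neq0$. Let $v=\Pi y/|\Pi y|$ and $s=v^\top M(\mu)v$. By Lemma A.3(1), Cauchy–Schwarz and Jensen's inequality, the objective in (2) is at least $s/C+\frac12|\Pi y|^2s^{-1/2}$. Hence $c(\theta)>0$.

If $\tilde H=0\ne H$, then $H$ is a multiple of $a_0a_0^\top$. Homogeneity of $h$ gives $H\theta=0$, so $h(\theta)=\langle a_0,\theta\rangle=0$. Since $\nabla h=0$ almost everywhere on $\{h=0\}$, this case has measure zero.

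**The inequality.** Apply Lemma A.3(4) with $M=2^{-2/3}\tilde H^{4/3}$. Part 2 of that lemma gives $\tilde H^{1/2}\Lambda\tilde H^{1/2}\preceq I/2$. Since $\tilde H$ has rank at most $d-1$,
$$c(\theta)\le3\cdot2^{-5/3}\operatorname{tr}(\tilde H^{1/3})\le3\cdot2^{-5/3}(d-1)^{2/3}(\operatorname{tr}H)^{1/3}.\tag{13}$$

The average of $h$ over rotations is $w|\theta|$, and the Laplacian commutes with rotations. Therefore
$$\int_\Theta\operatorname{tr}H\le\operatorname{tr}\mathsf H(\Theta)=\int_\Theta\frac{(d-1)w}{|\theta|}\,d\theta .$$
As $H$ is homogeneous of degree $-1$, the mean of $\operatorname{tr}H$ over the unit sphere is at most $(d-1)w$. Apply Jensen's inequality on spheres to (13). The mean of $|\theta|^{-1/3}$ over $\Theta$ is $\frac{3d}{3d-1}S^{-1/3}$, and the stated bound follows.

**Equality.** Equality forces $\mathsf H^s=0$ on $\Theta$, and $\operatorname{tr}\tilde H=\operatorname{tr}H=(d-1)w/|\theta|$ almost everywhere. Then $h-w|\theta|$ is harmonic near the origin and homogeneous of degree one, hence linear. So the convex hull is a ball $B(z,w)$. The identity $\operatorname{tr}\tilde H=\operatorname{tr}H$ means $Ha_0=0$. Thus $a_0=z+w\theta/|\theta|$ is parallel to $\theta$ almost everywhere, which gives $z=0$.

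Conversely, suppose the convex hull is $B(0,w)$. Then $H=w\Pi/|\theta|$ and $D(a)\ge|\theta||\Pi a|^2/(2w)$. Let $v_i$ be an orthonormal basis of $\theta^\perp$, and let $s_i=v_i^\top M(\mu)v_i$. The objective in (2) is at least
$$\sum_{i=1}^{d-1}\Big(\frac{|\theta|s_i}{2w}+\frac{w}{2|\theta|\sqrt{s_i}}\Big)\ge3\cdot2^{-5/3}(d-1)\Big(\frac w{|\theta|}\Big)^{1/3},$$
which matches (13). ∎

### A.5 Proof of Theorem 3.3

Here $\lesssim$ and $\gtrsim$ hide constants and powers of $\log T$, and $T$ is large. For a period $P$, define
$$\rho_P=\delta^{1/2}P^{1/4},\qquad n_P=\lceil\rho_P^{-2}\rceil,\qquad\ell_P=\sqrt P/\delta=P/\rho_P^2=\rho_P^2/\delta^2 .$$
Call $P$ *short* if $\rho_P\le\log^{-C_0}T$, where $C_0$ is a large constant. Each time-out doubles $\tau+1$, so there are at most $\log_2(T+1)$ time-outs.

**The good event.** Let $\mathcal E$ be the event that the following hold within the horizon.

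- (E1) $|\theta_t-\theta_s|\lesssim\delta\sqrt{|t-s|}$ for all $s,t$.
- (E2) For all $s$ and $\rho\in[\delta,S/8]$, the walk stays in $B(\theta_s,\rho)$ for $\lesssim\rho^2/\delta^2$ consecutive rounds after $s$.
- (E3) In every history, the mean noise of any $j$ consecutive samples has absolute value $\lesssim j^{-1/2}$. Every statistic in (1), computed from the noise alone, is at most $4\log T$.

The first two hold with probability $1-\mathcal O(1/T)$, by Lemma A.1 and a union bound over times and dyadic radii. For (E3), the forced rounds of an epoch are determined at its start. There are at most $T^3$ statistics, and each exceeds $4\log T$ with probability at most $T^{-4}$. The noise means are handled in the same way. So $\mathbb P(\mathcal E^c)=\mathcal O(1/T)$, and $\mathcal E^c$ contributes $\mathcal O(1)$ to the regret.

**Claim 1.** *On $\mathcal E$, an epoch of period $P$ that ends in an alarm has length $\gtrsim\ell_P$.*

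The square root of the statistic in (1) is a seminorm of the samples. Noise contributes at most $2\sqrt{\log T}$ to it. By (E1), drift contributes $\lesssim\sqrt n\cdot\delta\sqrt{nP}=n\rho_P^2$. An alarm needs a total of at least $\sqrt{5\log T}$, so $n\gtrsim\rho_P^{-2}$. Since $n\ge2$, the length is at least $(n-1)P\gtrsim\ell_P$.

**Claim 2.** *On $\mathcal E$, consider an epoch with short period $P$. In a greedy round with $n$ samples per history, $|\hat\theta_t-\theta_t|\lesssim\max(n^{-1/2},\rho_P)$. The epoch has length $\lesssim\ell_P$.*

For $n\le n_P$, the error bound follows from (E1) and (E3). For $n>n_P$, the splits $j=n_P$ and $j=n-n_P$ raised no alarm. Thus each history's mean is within $\sqrt{2\sigma^2\beta_n/n_P}\lesssim\rho_P$ of the mean of its first $n_P$ samples, and also of the mean of its last $n_P$ samples. By (E1) and (E3), $\hat\theta_t$ is within $\tilde{\mathcal O}(\rho_P)$ of both $\theta_t$ and the parameter at the start of the epoch.

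Use (E1) for the first $n_P+1$ periods and for the forced rounds. It follows that the walk stays within $\tilde{\mathcal O}(\rho_P)$ of its starting point for the whole epoch. This radius is at most $S/8$ because $P$ is short. Now (E2) bounds the length.

**Claim 3.** *Fix a short $P$ and a time $t_0\le T$, both deterministic. Consider the greedy rounds $t\le t_0$ in epochs with period in $(P/2,P]$. Their expected regret on $\mathcal E$ is $\lesssim P+\delta\sqrt P\,t_0$.*

Cut $[1,t_0]$ into deterministic windows of length $\lceil\ell_P\rceil$, and consider a window starting at $s$. By Claim 1 and the bound on time-outs, it meets $\lesssim1$ such epochs.

Group its relevant rounds by the value $x=2^i\rho_P$, $i\ge0$, for which $\max(n^{-1/2},\rho_P)\in[x,2x)$. Since $1\le n\le T$, there are $\mathcal O(\log T)$ possible groups. Each has $\lesssim P/x^2$ rounds. For $i=0$ this bound is the window length, and for $i\ge1$ it follows from $n\le x^{-2}$.

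By (E1) and Claim 2, each round of the group costs at most $\omega(\theta_s,\tilde{\mathcal O}(x))$. Both $s$ and this radius are deterministic, so Lemma A.2 bounds the expected cost of the window by $\tilde{\mathcal O}(P)$. Multiplying by $1+t_0/\ell_P$ proves the claim.

**Part (a).** Since $\delta\le T^{-\gamma}$, every period up to $2P_1$ is short. Let $k_T$ be the number of epochs. On $\mathcal E$, Claim 1 gives $(k_T-1)(T/k_T)^{1/4}/\delta\lesssim T$, so $k_T\lesssim1+\delta^{4/3}T$. The number of forced rounds is therefore at most
$$dk_T+dT/P_{k_T}\lesssim\sqrt{k_TT}\lesssim\sqrt T+\delta^{2/3}T .$$

Fix a dyadic $P\le2P_1$. An epoch with period in $(P/2,P]$ has index $k\lesssim T/P^2$. By Claim 2, it ends by a time
$$\lesssim\sum_{i\le k}(T/i)^{1/4}/\delta\lesssim TP^{-3/2}/\delta .$$
Claim 3 therefore bounds the greedy regret of these epochs by
$$\tilde{\mathcal O}\big(P+T\min\{\delta\sqrt P,\,1/P\}\big)=\tilde{\mathcal O}\big(\sqrt T+\delta^{2/3}T\big).$$
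Sum over the $\mathcal O(\log T)$ values of $P$.

**Part (b).** Consider the policy with alarms disabled. Its period is $P_1\ge\sqrt T$. Let $n_0=T^{\gamma+1/4}=o(P_1)$. By Lemma A.1(3), the conditional mean of the parameter $n_0$ or more rounds ahead is $\mathcal O(T^{-2})$.

Hence, up to errors $\mathcal O(T^{-2})$, the samples in each history are martingale differences. By Hoeffding's lemma they are conditionally sub-Gaussian, with variance proxy $\sigma^2+L^2S^2$. Each statistic in (1) equals $Y^2/(2\sigma^2)$, where $Y$ is a linear combination of samples whose coefficient vector has norm one. There are $\mathcal O(T)$ such statistics. So the probability that any reaches its threshold is at most
$$T^{\,1-\beta\sigma^2/(\sigma^2+L^2S^2)+o(1)}\to0 .$$

Greedy DAL thus agrees with the alarm-free policy with probability tending to one. For the latter, all but $o(T)$ rounds come at least $n_0$ rounds after the latest forced round. In those rounds $\mathbb E\langle\theta_t,A_t\rangle=\mathcal O(T^{-2})$. Therefore $R_T=T\,\mathbb Eh(\theta_1)+o(T)$. Finally, $\mathbb Eh(\theta_1)=w\,\mathbb E|\theta_1|$ is bounded away from zero, because $p_\delta$ is rotation invariant and bounded.

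**Part (c).** We may assume $\delta\le\log^{-C_1}T$ for a large constant $C_1$, since otherwise $R_T\le2LST$ already gives the bound. Work on $\mathcal E$, and let $y_k=(\tau_{k-1}+1)/k\ge1$, so that $P_k\asymp\sqrt{y_k}$.

The value $y_{k+1}$ is a convex combination of $y_k$ and the length of epoch $k$. If $P_k$ is short, Claim 2 bounds this length by $\Gamma y_k^{1/4}/\delta$, with $\Gamma$ polylogarithmic in $T$. For $C_1$ large, the bound $y_k\le(\Gamma/\delta)^{4/3}$ implies that $2P_k$ is short. Since $y_1=1$, induction gives this bound for all $k$.

Hence $P_k\lesssim\min\{\sqrt T,\delta^{-2/3}\}$. Claim 3 with $t_0=T$, summed over dyadic $P$, bounds the greedy regret by $\tilde{\mathcal O}(\sqrt T+\delta^{2/3}T)$.

For the forced rounds, group the epochs by the dyadic $u$ with $\tau_{k-1}+1\in[u,2u)$. The epochs of a group lie in $[1,4u]$ and have periods at least $\sqrt{u/k_T}$. So there are $\lesssim\sqrt{k_TT}$ forced rounds in total.

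Unless $k_T\lesssim1$, some group contains $\gtrsim k_T$ epochs that end in an alarm. Claim 1 then gives $k_T(u/k_T)^{1/4}/\delta\lesssim u$, so $k_T\lesssim\delta^{4/3}T$. In either case, the forced rounds cost $\tilde{\mathcal O}(\sqrt T+\delta^{2/3}T)$. ∎
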